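\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\|#1\|}

\title{\LARGE\bf Global uniqueness of generic formations with signed constraints: a criterion for supported planar frameworks and the exact minimum on rigid graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hybrid rigidity theory of Kwon, Sun, Anderson and Ahn guarantees a globally unique shape for formations built by a signed Henneberg construction, which uses $n-d$ signed constraints for $n$ agents in $\R^d$. For generic targets we replace this sufficient condition by two exact results. In the plane, suppose that every constrained angle lies between two distance edges or inside a rigid subgraph of the distance graph, which may itself be flexible. We give a necessary and sufficient graph condition for global uniqueness, testable in polynomial time. In $\R^2$ and $\R^3$, suppose that the distance graph $G$ is rigid and that a signed constraint may be placed on any $d+1$ agents. Then the least number of signed constraints giving global uniqueness is exactly $\lceil a(G)/(d+1)\rceil$, where $a(G)$ is the least number of anchors that localize $G$. This is at most $\lceil (n-d)/(d+1)\rceil$, and the bound is sharp. For distance and signed constraints in these two settings, a generic target is globally unique exactly when every sufficiently small initial constraint error leads the gradient controller to the target shape.
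\end{abstract}

\section{Introduction}
A rigidity theory describes which measurements determine the shape of a formation. For distances, local uniqueness of a generic framework is a rank condition \cite{AR}. Global uniqueness is decided by stress matrices \cite{Con,GHT}, and in the plane by $3$-connectivity and redundant rigidity \cite{Hen,JJ}. There are related theories for bearings \cite{ZZ}, for directions mixed with lengths \cite{CJK}, and for angles \cite{Dew}. When all angles between adjacent edges are measured, with or without sign, Laman graphs are the minimal graphs that determine a generic planar shape \cite{HJ,HJZS}.

A rigid distance graph usually admits several shapes, and distances never distinguish a shape from its mirror image. Signed areas were used against these ambiguities for three and four agents in \cite{And}, and signed quantities were later used on triangulated and tetrahedralized formations \cite{Liu1,Liu2}. Kwon, Sun, Anderson and Ahn \cite{KSAA} built a rigidity theory around signed sines in $\R^2$ and normalized signed volumes in $\R^3$. Their rank conditions give local uniqueness. They also observed a new \emph{sine ambiguity}, caused by $\sin\theta=\sin(\pi-\theta)$. They obtained global uniqueness for the \emph{signed Henneberg construction}, which glues triangles or tetrahedra one at a time and puts a signed constraint on each \cite[Corollary V.1]{KSAA}. This leaves open which other hybrid frameworks are globally unique, and how many signed constraints are needed.

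We address both questions for generic targets. The main results are the following.
\begin{enumerate}
\item Call a planar hybrid framework \emph{supported} if each constrained angle lies between two distance edges or inside a rigid subgraph of the distance graph. Theorem~\ref{thm:plane} characterizes global uniqueness of generic supported frameworks by three graph conditions. The distance graph need not be rigid and may even be a tree. One condition, the existence of certain odd cycles, governs both the flip and the sine ambiguity. Without support, the answer can depend on which generic target is chosen (Remark~\ref{rem:nongeneric}).
\item Let $G$ be any rigid graph in $\R^d$, $d\in\{2,3\}$, and allow signed constraints on arbitrary $(d+1)$-tuples. Theorem~\ref{thm:min} shows that exactly $\lceil a(G)/(d+1)\rceil$ of them are needed at a generic target, where $a(G)$ is the anchor number of $G$. In particular, $\lceil (n-2)/3\rceil$ signed angles or $\lceil (n-3)/4\rceil$ signed volumes suffice on every rigid graph. The construction of \cite{KSAA} uses $n-2$ and $n-3$, respectively, and applies only to its own graphs.
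\end{enumerate}
The price of this generality is the genericity assumption: the construction of \cite{KSAA} needs only nondegenerate simplices.

The closest results for distances alone are the planar characterization of Jackson and Jord\'an \cite{JJ}, the power-of-two count of realizations in \cite{JJS}, and the planar augmentation and pinning theorems of Kir\'aly and Mih\'alyk\'o \cite{KM}. Our proofs use the stress kernels of \cite{Con,GHT}, whose behavior under edge addition was studied in \cite{Gar}. The idea of following affine images through a linear map of measurement varieties comes from \cite{GTT}, and the projective transformation of stresses from \cite{CW}.

Section~\ref{sec:pre} fixes notation and analyzes a single signed constraint. Sections~\ref{sec:plane} and~\ref{sec:min} prove the two main results. Section~\ref{sec:control} applies them to formation control, and Section~\ref{sec:con} concludes.

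\section{Preliminaries and motivation}\label{sec:pre}
\subsection{Hybrid frameworks and notation}
Throughout, $d\in\{2,3\}$ and $G=(V,E)$ is a simple graph on $n\ge d+1$ vertices. Its edges, called \emph{bars}, are the distance constraints. A configuration $p\in(\R^d)^V$ is \emph{generic} if its coordinates are algebraically independent over $\Q$. For an oriented pair $e=ij$ we write $p_e=p_j-p_i$. The complete graph on $P\subseteq V$ is $K_P$.

For a tuple $t=(i,j_1,\dots,j_d)$ of distinct vertices, let $Z_t(p)$ be the matrix with columns $p_{j_1}-p_i,\dots,p_{j_d}-p_i$. The \emph{signed constraint} of \cite{KSAA} on $t$ prescribes
\begin{equation}
s_t(p)=\frac{\det Z_t(p)}{\prod_{a=1}^d\norm{p_{j_a}-p_i}}.
\end{equation}
This is the sine of a signed angle for $d=2$ and a normalized signed volume for $d=3$. The pairs $ij_a$ are the \emph{arms} of $t$. As in the examples of \cite{KSAA}, they need not be bars. For $d=2$ we call $j_1j_2$ the \emph{chord} of $t$, and we also allow \emph{unsigned} constraints, which prescribe the cosine of the angle between the arms.

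A \emph{hybrid graph} $\cG=(G,\cA,\cS)$ consists of $G$, a set $\cA$ of unsigned constraints and a set $\cS$ of signed constraints. Its \emph{sensing graph} $H$ is obtained from $G$ by making every constrained tuple a clique. A configuration $q$ is \emph{equivalent} to $p$ if all constraint functions are defined at $q$ and take the same values as at $p$. Two configurations have the \emph{same shape} if they differ by a \emph{direct} isometry, that is, by a rotation and a translation. They are \emph{congruent} if they differ by any isometry. The framework $(\cG,p)$ is \emph{globally unique} if every equivalent configuration has the same shape as $p$.

\subsection{Results from distance rigidity}
A graph $F$ on $V$ is \emph{rigid} if the differentials of its squared edge lengths have rank $dn-d(d+1)/2$ at a generic $p$. It is \emph{redundantly rigid} if it remains rigid after any one edge is deleted. The framework $(F,p)$ is \emph{globally rigid} if every configuration with the same edge lengths is congruent to $p$.

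A \emph{stress matrix} of $(F,p)$ is a symmetric $V\times V$ matrix $\Omega$ that vanishes on distinct nonadjacent pairs and annihilates $(\lambda(p_i))_{i\in V}$ for every affine function $\lambda:\R^d\to\R$. Equivalently, its rows sum to zero and its off-diagonal entries are the coefficients of a linear relation among the differentials of the squared edge lengths at $p$. Let $\cK(F,p)\subseteq\R^V$ be the common kernel of all stress matrices.

\begin{theorem}\label{thm:known}
The following are known.
\begin{enumerate}
\item[(a)] \cite{Con,GHT} If $(F,p)$ is globally rigid for one generic $p$, then it is so for all generic $p$, and $\cK(F,p)$ consists of the vectors $(\lambda(p_i))_i$ with $\lambda$ affine. We then call $F$ globally rigid.
\item[(b)] \cite{Hen,Con,JJ} A graph on at least four vertices is globally rigid in $\R^2$ if and only if it is $3$-connected and redundantly rigid.
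\item[(c)] \cite{Con} Every graph obtained from $K_{d+2}$ by edge splits is globally rigid in $\R^d$. An edge split subdivides an edge and joins the new vertex to $d-1$ further vertices.
\end{enumerate}
\end{theorem}

The next lemma is standard, and part (a) is Connelly's argument \cite{Con}. A proof is given in the Appendix.

\begin{lemma}\label{lem:generic}
Let $p$ be generic and let $f$ be a rational map with coefficients in $\Q$.
\begin{enumerate}
\item[(a)] If $f$ is defined at $q$ and $f(q)=f(p)$, then every linear relation among the differentials of the components of $f$ at $p$ also holds at $q$.
\item[(b)] Suppose that the components of $f$ are rational linear combinations of squared distances, and that $df(p)$ has rank $dn-d(d+1)/2$. If $f(q)$ and $f(p)$ agree up to the signs of their entries, then $q$ is congruent to a generic configuration.
\end{enumerate}
\end{lemma}

By (a), if $q$ has the same edge lengths as $p$ on $F$, then each of the $d$ coordinate vectors of $q$ lies in $\cK(F,p)$.

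\subsection{One angle or volume on a rigid subgraph}
The signed Henneberg construction uses each signed constraint to settle one binary choice. On a generic rigid framework, a signed constraint carries more information than that.

\begin{lemma}\label{lem:simplex}
Let $p$ be generic, let the vertices of $t$ lie in a rigid subgraph of $G$, and let $q$ have the same bar lengths as $p$. If $s_t(q)^2=s_t(p)^2$, then $q$ and $p$ are congruent on $t$. If $s_t(q)=s_t(p)$, they have the same shape on $t$.
\end{lemma}
\begin{proof}
We may assume that $G$ is the rigid subgraph. By Lemma~\ref{lem:generic}(b), $q$ is congruent to a generic configuration. Write $Z=Z_t$ and $\Gamma=Z(p)^\top Z(p)$. Let $\Gamma_0$ be the diagonal part of $\Gamma$, and put $B=\Gamma^{-1}-\Gamma_0^{-1}$. Primes denote the same matrices at $q$. Since $s_t^2=\det\Gamma/\det\Gamma_0$, we have $d(s_t^2)=s_t^2\tr(B\,d\Gamma)$.

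By rigidity, there are numbers $\omega_e$ such that, for all $v\in(\R^d)^V$,
\begin{equation}\label{eq:loadp}
\tr\big(BZ(p)^\top Z(v)\big)=\sum_{e\in E}\omega_e\,p_e^\top v_e .
\end{equation}
Lemma~\ref{lem:generic}(a), applied to $s_t^2$ and the squared bar lengths, gives
\begin{equation}\label{eq:loadq}
\tr\big(B'Z(q)^\top Z(v)\big)=\sum_{e\in E}\omega_e\,q_e^\top v_e .
\end{equation}
We compare these as in the reciprocal theorem of statics. For a $d\times d$ matrix $M$, put $v_i=Mq_i$ in \eqref{eq:loadp} and $v_i=M^\top p_i$ in \eqref{eq:loadq}. The right sides agree, so
\[
\tr\big((B-B')Z(p)^\top MZ(q)\big)=0\quad\text{for all }M.
\]
Both $Z(p)$ and $Z(q)$ are invertible, and hence $B=B'$.

Thus $\Delta=\Gamma^{-1}-\Gamma'^{-1}=\Gamma_0^{-1}-\Gamma_0'^{-1}$ is diagonal. The matrices $\Gamma\Delta\Gamma'=\Gamma'-\Gamma$ and $\Gamma_0\Delta\Gamma_0'=\Gamma_0'-\Gamma_0$ have the same diagonal, so
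\[
\sum_{b\ne a}\Gamma_{ab}\Gamma'_{ab}\,\Delta_{bb}=0,\qquad a=1,\dots,d .
\]
The coefficient matrix $N$ of this system is symmetric with zero diagonal, and its other entries are nonzero by genericity. Its determinant is $-N_{12}^2$ for $d=2$ and $2N_{12}N_{13}N_{23}$ for $d=3$. Therefore $\Delta=0$ and $\Gamma=\Gamma'$, which proves congruence. The sign of $s_t$ then fixes the orientation.
\end{proof}

\section{Global uniqueness of supported frameworks in $\R^2$}\label{sec:plane}
In this section $d=2$ and $p$ is generic.

\subsection{Supported frameworks and chiral units}
\begin{definition}
A hybrid graph is \emph{supported} if every triple in $\cA\cup\cS$ has both arms in $E$ or has all three vertices in one rigid subgraph of $G$.
\end{definition}

A supported hybrid graph can be \emph{reduced} as follows. For each constrained triple inside a rigid subgraph, add its three sides to $E$. Then replace each unsigned constraint by a bar on its chord. By Lemma~\ref{lem:simplex} and the law of cosines, this changes neither the set of configurations equivalent to $p$ nor the graph $H$. Up to and including Theorem~\ref{thm:plane}, we work with the reduced graph. Thus $\cA=\emptyset$, all arms are bars, and a signed constraint with arms $e,e'$ amounts to prescribing $\det[p_e\ p_{e'}]$.

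Suppose that $H$ is $2$-connected. Tutte's decomposition \cite{Tut,HT} provides a tree whose nodes are vertex sets. They are alternately \emph{units}, of size at least three, and \emph{hinges}, of size two, and they have these properties.
\begin{itemize}
\item Each edge of $H$ lies in a unit, and the nodes containing a given vertex form a subtree.
\item Each hinge is adjacent exactly to the units containing it, and there are at least two of these.
\item For each unit $U$, the \emph{torso} $H_U$ is $3$-connected or a cycle. Here $H_U$ is $H[U]$ with the hinges in $U$ added as edges.
\end{itemize}
By convention, $3$-connected graphs have at least four vertices. Any such tree may be used below. Every triangle of $H$, and so every signed triple, lies in exactly one unit. A pair that lies in two units is a hinge. A \emph{branch} at a hinge $h$ is the union of the units in one component of the tree with $h$ deleted. Two branches at $h$ meet exactly in $h$.

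Let $G_U$ be the graph on $U$ whose edges are the bars and hinges in $U$, and let $\cS_U$ be the set of signed triples in $U$. The hybrid graph $\cG_U=(G_U,\emptyset,\cS_U)$ has sensing graph $H_U$. Recall that the \emph{blocks} of a graph are its bridges and its maximal $2$-connected subgraphs.

\begin{definition}
The multigraph $C_U$ has the blocks of $G_U$ as its nodes. Each triple in $\cS_U$ gives an edge joining the blocks that contain its two arms, which is a loop if these blocks coincide. The unit $U$ is \emph{chiral} if $C_U$ has an odd cycle, a loop counting as a cycle of length one.
\end{definition}

\subsection{Sources of ambiguity}
\begin{lemma}\label{lem:nec}
The framework $(\cG,p)$ is not globally unique if $H$ is not $2$-connected, if some unit is not chiral, or if some $3$-connected torso is not redundantly rigid.
\end{lemma}
\begin{proof}
If $H$ is not $2$-connected, rotate one side about a cut vertex or move one component. Otherwise, it suffices to find a second shape for one $\cG_U$. Such a shape preserves the hinge lengths in $U$, so it extends to $V$ by applying a direct isometry to each branch attached to $U$.

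Suppose that $U$ is not chiral. Color $C_U$ properly with $\pm1$, and let $\eta_e$ be the color of the block containing $e$. Fix a reflection $g\in O(2)$. Every cycle of $G_U$ lies in one block, so there is a configuration $q$ on $U$ with
\begin{equation}\label{eq:twist}
q_e=\eta_e\,g\,p_e\qquad\text{for all edges $e$ of }G_U .
\end{equation}
Lengths are preserved. For a signed triple with arms $e,e'$, the determinant is multiplied by $\eta_e\eta_{e'}\det g=1$, while the nonzero inner product changes sign. If $\cS_U=\emptyset$, take $\eta\equiv1$, so that $q$ is the mirror image of $p$. In both cases $q$ is a second shape.

Now let $T=H_U$ be $3$-connected and not redundantly rigid. If $T$ is not rigid, a small flex gives a second shape. If $T$ is rigid, we claim that some edge $e$ lies in no triangle and leaves $T-e$ nonrigid. Suppose not, and attach a new vertex of degree three to every triangle of $T$. The resulting graph is $3$-connected. It is also redundantly rigid, because each of its edges lies in a $K_4$ or was already redundant in $T$. So it is globally rigid by Theorem~\ref{thm:known}(b). Every realization of the edge lengths of $T$ extends to the new vertices. Hence $T$ is globally rigid, and so redundantly rigid, a contradiction.

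Apply Lemma~\ref{lem:circle} of the Appendix to the squared edge lengths of $T$, with $e$ listed last. It gives a second shape with the same edge lengths, joined to $p$ by a motion of $T-e$. Every triangle keeps its side lengths during this motion, and therefore its orientation. So the signed constraints hold as well.
\end{proof}

\subsection{Characterization of global uniqueness}
Let $f(p)$ list $\norm{p_e}^2$ for all bars $e$, and $p_e^\top p_{e'}$ for all signed triples with arms $e,e'$. These quadratic forms span the same space as the squared edge lengths of $H$. We have
\[
(p_e^\top p_{e'})^2=\norm{p_e}^2\norm{p_{e'}}^2-\det[p_e\ p_{e'}]^2 .
\]
So every equivalent $q$ satisfies $f(q)=Df(p)$, where $D$ is diagonal with entries $1$ on the bars and $\pm1$ on the triples. The entries $-1$ record where the sine ambiguity occurs.

\begin{lemma}\label{lem:lift}
Let $H$ be rigid and $f(q)=Df(p)$. Then $q$ is congruent to a generic configuration. Moreover, there is a smooth map $p'\mapsto q'$, defined near $p$ and sending $p$ to $q$, with $f(q')=Df(p')$.
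\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{lem:generic}(b). Let $X$ be the Zariski closure of the image of $f$. It is irreducible, defined over $\Q$, and of dimension $2n-3$. Since $Df(p)\in X$ and $p$ is generic, $Df(p')\in X$ for all $p'$. Hence $DX=X$. The point $f(p)$ is smooth on $X$ by genericity, and so is $Df(p)=f(q)$. Near $f(q)$, the real points of $X$ therefore form a manifold of dimension $2n-3$. The map $f$ has rank $2n-3$ at $q$, so it has a smooth local right inverse on this manifold through $q$. Apply that inverse to $Df(p')$.
\end{proof}

\begin{lemma}\label{lem:unit}
Suppose that $H_U$ is globally rigid. The configurations equivalent to $p$ for $\cG_U$ have exactly one shape if $U$ is chiral, and exactly two shapes otherwise.
\end{lemma}
\begin{proof}
We work on $U$ only. We first show that every equivalent $q$ has the form \eqref{eq:twist}, for some $g\in O(2)$ and some signs $\eta_e$. If $\cS_U=\emptyset$, then $G_U=H_U$ and this is global rigidity.

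Otherwise, let $f_U$ be the map $f$ of $\cG_U$, and use Lemma~\ref{lem:lift} with $p'_i=Lp_i$ for a matrix $L$ near $I$. We have $df_U(Lp)[v]=df_U(p)[L^\top v]$, so $df_U(p')$ and $df_U(p)$ have the same image. Differentiating the identity of Lemma~\ref{lem:lift} and comparing ranks gives
\[
\im df_U(q')=D\im df_U(p')=D\im df_U(p)=\im df_U(q).
\]
Thus $(H_U,q')$ and $(H_U,q)$ have the same stresses. By Theorem~\ref{thm:known}(a), $q'$ is an affine image of $q$. Let $L'$ be its linear part.

Fix a signed triple with arms $e,e'$, and let $\varepsilon$ be its entry in $D$. Define $g$ by $gp_e=q_e$ and $gp_{e'}=\varepsilon q_{e'}$. This map preserves the Gram matrix of a basis, so it is orthogonal, and it does not depend on $L$. Since $f_U(q')=Df_U(p')$, the maps $L'g$ and $L$ send $p_e,p_{e'}$ to pairs with the same Gram matrix. So $\norm{L'gy}=\norm{Ly}$ for all $y$. For every edge $k$ of $G_U$, we obtain
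\[
\norm{Lg^{-1}q_k}=\norm{L'q_k}=\norm{Lp_k}.
\]
The matrices $L^\top L$ fill an open set of symmetric matrices. Hence $g^{-1}q_k=\pm p_k$, which is \eqref{eq:twist}.

Around a consistently oriented cycle of $G_U$ we have $\sum\eta_kp_k=0$. By genericity, the coefficient of each vertex in this sum is zero. So $\eta$ is constant on cycles, and hence on blocks. The signed constraints now say that $\eta_e\eta_{e'}=\det g$ along every edge of $C_U$.

Next, $C_U$ is connected. Indeed, $G_U$ is connected, because each chord can be replaced by two arms. If $v$ is a cut vertex of $G_U$, the blocks containing $v$ correspond to the components of $G_U-v$. Since $H_U-v$ is connected, chords link all these components together. A chord between two components belongs to a triple with apex $v$, which joins the corresponding blocks in $C_U$.

If $\det g=1$, then $\eta$ is constant and $q$ has the shape of $p$, since $\pm g$ are rotations. If $\det g=-1$, then $\eta$ is a proper $2$-coloring of $C_U$. Such a coloring exists exactly when $U$ is not chiral, and it is unique up to sign. It gives exactly one further shape, the one constructed in Lemma~\ref{lem:nec}.
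\end{proof}

Call a unit \emph{braced} if its torso is $3$-connected and redundantly rigid, or is a triangle that carries a signed constraint, or is a triangle of three bars. The torso of a braced unit is globally rigid. It remains to show that sine ambiguities in different units cannot combine to change the length of a hinge.

\begin{lemma}\label{lem:hinge}
If $H$ is $2$-connected and all units are braced, then every $q$ equivalent to $p$ satisfies $\norm{q_h}=\norm{p_h}$ for every hinge $h$.
\end{lemma}
\begin{proof}
For a hinge $h\subset U$, let $R_{U,h}$ be the graph on $U$ formed by the bars in $U$, the sides of the triples in $\cS_U$, and the hinges in $U$ other than $h$. It contains $H_U$ minus the edge $h$, and it equals $H_U$ if $U$ is a triangle. So it is rigid.

By induction on the size of a branch, the bars and the sides of the signed triples within it form a rigid graph. To see this, let $U$ be the unit of the branch adjacent to $h$. An infinitesimal motion is trivial on the smaller branches attached to $U$, so it preserves the lengths of the other hinges of $U$. It is then trivial on $R_{U,h}$, and hence on the whole branch. In particular $H$ is rigid, and Lemma~\ref{lem:lift} applies.

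Put $c_h=\norm{q_h}^2/\norm{p_h}^2>0$. We claim that
\begin{equation}\label{eq:ratio}
\norm{q'_h}^2=c_h\norm{p'_h}^2\qquad\text{for all $p'$ near $p$}.
\end{equation}
Let $W_1,W_2$ be two branches at $h$. Each is infinitesimally rigid at $q$. So, near $q$, the components of $f$ within $W_i$ determine the configuration on $W_i$ up to congruence. Hence $\norm{q'_h}$ is determined by $p'|_{W_1}$ alone, and also by $p'|_{W_2}$ alone.

Let $p''$ be the image of $p$ under the direct similarity that makes it agree with $p'$ on $h$. Its ratio is $r=\norm{p'_h}/\norm{p_h}$. Comparing with the configuration that equals $p'$ on $W_1$ and $p''$ elsewhere gives $\norm{q'_h}=\norm{q''_h}$. Also $f(q'')=r^2f(q)=f(rq)$, so $\norm{q''_h}=r\norm{q_h}$. This proves \eqref{eq:ratio}.

Root the tree at a unit. We prove $c_h=1$ by induction from the leaves. We may assume that $h$ is not a bar, and so not an arm. Let $U$ be a child of $h$. All other hinges of $U$ have ratio $1$. Therefore $f_U(q')=D_Uf_U(p')$ for all $p'$ near $p$, where $D_U$ is diagonal with entry $c_h$ at $h$ and entries $\pm1$ elsewhere. It follows that $D_U$ maps the Zariski closure $X_U$ of the image of $f_U$ into itself. Write $f_U=(\norm{p_h}^2,\hat f)$. Applying even powers of $D_U$ gives
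\[
\big(c_h^{2j}\norm{p_h}^2,\ \hat f(p)\big)\in X_U,\qquad j=0,1,2,\dots
\]
The squared edge lengths of the rigid graph $R_{U,h}$ are linear combinations of the components of $\hat f$. So $\norm{p_h}^2$ is algebraic over these components, and only finitely many points of $X_U$ lie over the generic value $\hat f(p)$. Since $c_h>0$, this forces $c_h=1$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:plane}
Let $\cG$ be a supported hybrid graph on $n\ge3$ vertices, in reduced form, and let $p$ be generic in $\R^2$. Then $(\cG,p)$ is globally unique if and only if
\begin{enumerate}
\item[(i)] the sensing graph $H$ is $2$-connected;
\item[(ii)] every $3$-connected torso is redundantly rigid;
\item[(iii)] every unit is chiral.
\end{enumerate}
Moreover, if $H$ is $2$-connected and all units are braced, then the configurations equivalent to $p$ have exactly $2^\kappa$ shapes, where $\kappa$ is the number of units that are not chiral.
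\end{theorem}
\begin{proof}
We begin with the count. By Lemma~\ref{lem:hinge}, an equivalent configuration restricts to an equivalent configuration of each $\cG_U$. Conversely, any choice of equivalent shapes for the units glues along the tree to exactly one shape on $V$. This is because a unique direct isometry of the plane carries an ordered pair of distinct points to another pair at the same distance. Lemma~\ref{lem:unit} now gives $2^\kappa$ shapes.

Conditions (i)--(iii) are necessary by Lemma~\ref{lem:nec}. Suppose that they hold. A chiral unit contains a signed triple, so every torso that is a cycle is a triangle carrying a signed constraint. Thus all units are braced and $\kappa=0$.
\end{proof}

The reduction and the conditions involve only planar rigidity tests \cite{Hen}, Tutte's decomposition \cite{HT}, blocks and bipartiteness. They can therefore be checked in polynomial time.

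\emph{Examples.} In a planar signed Henneberg framework with distances, every unit is a triangle of bars and $C_U$ is a loop. This recovers the generic case of that construction.

Next, let $G$ be a star with $r\ge3$ bars, and constrain the $r$ sines between cyclically consecutive bars. Then $H$ is a wheel, which is globally rigid, and $C_V$ is an $r$-cycle. The shape is unique for odd $r$, and there are exactly two shapes for even $r$. So the sensing graph alone does not detect the sine ambiguity.

Finally, take a triangular prism of bars with a signed constraint on each triangle. It satisfies (i) and (iii) but not (ii), so it is ambiguous.

\subsection{Discussion on the number of constraints and on support}
The planar signed Henneberg construction with distances uses $3n-5$ constraints in total. Below, constraints are counted before reduction.

\begin{proposition}
A generic supported planar framework that is globally unique has at least $2n-2$ constraints. For $n\ge4$ and every $1\le k\le n-2$, this bound is attained with $k$ signed angles and $2n-2-k$ bars.
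\end{proposition}
\begin{proof}
By the constant rank theorem, uniqueness forces the constraints to have rank $2n-3$ at $p$. Suppose that there are exactly $2n-3$ of them. They are then independent, so no constrained triple lies in a rigid subgraph of $G$, and all arms are bars. As $H$ is connected, so is $G$. Also $\cS\ne\emptyset$, since the mirror image is excluded. Replace sines by determinants and cosines by inner products, and list a signed constraint last. Lemma~\ref{lem:circle} gives a second shape, a contradiction.

For sharpness, take the cycle $1,2,\dots,n,1$ as bars. At $k$ of the vertices $i\in\{2,\dots,n-1\}$, constrain the signed angle $(i,i-1,i+1)$. At the others, add the bar $\{i-1,i+1\}$. The graph $H$ arises from $K_4$ by repeatedly splitting the edge between the first and last vertices. So it is $3$-connected and redundantly rigid. Since $G$ is one block, $C_V$ has a loop, and Theorem~\ref{thm:plane} applies.
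\end{proof}

\begin{remark}\label{rem:nongeneric}
Without support, no graph condition decides global uniqueness at every generic target. Consider a triangle with the single bar $\{1,2\}$, a cosine constraint at vertex $1$ and a sine constraint at vertex $2$. Let $\theta_1,\theta_2$ be the interior angles there. The only other candidate shape has angles $\theta_1$ and $\pi-\theta_2$, and it exists exactly when $\theta_1<\theta_2$. Both outcomes occur on open sets of targets.
\end{remark}

\section{The least number of signed constraints on rigid graphs in $\R^2$ and $\R^3$}\label{sec:min}
In this section $G$ is rigid in $\R^d$, $\cA=\emptyset$, and $p$ is generic. Signed constraints may be placed on any tuples.

\subsection{Anchor sets}
\begin{definition}
A set $P\subseteq V$ with $|P|\ge d+1$ is an \emph{anchor set} if $G\cup K_P$ is globally rigid. The \emph{anchor number} $a(G)$ is the least size of an anchor set.
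\end{definition}

Thus $a(G)$ is the least number of agents whose positions must be known for the bar lengths to determine all other positions. We will show that one scalar signed constraint can replace $d+1$ anchors. The main tool is an orthogonality relation between stress kernels.

\begin{lemma}\label{lem:orth}
Let $F$ and $F'$ be graphs on $V$ containing $G$. If $x\in\cK(F,p)$ and $x'\in\cK(F',p)$, then $x^\top\Omega x'=0$ for every stress matrix $\Omega$ of $(F\cup F',p)$.
\end{lemma}
\begin{proof}
Let $e$ be an edge of $F$ that is not in $F'$. Since $G$ is rigid, $G+e$ has a stress matrix that agrees with $\Omega$ at $e$. Let $\Omega_1$ be the sum of these matrices over all such $e$. Then $\Omega_1$ is a stress matrix of $F$, and $\Omega-\Omega_1$ is one of $F'$. So $x^\top\Omega_1=0$ and $(\Omega-\Omega_1)x'=0$.
\end{proof}

Any $d+2$ vertices support an \emph{affine dependency} $\mu\in\R^V$, with $\sum\mu_i=0$ and $\sum\mu_ip_i=0$. By genericity, it is nonzero at all $d+2$ vertices. The matrix $\mu\mu^\top$ is a stress matrix of the complete graph on them. Let $\alpha(G)$ denote the largest size of a set of pairwise nonadjacent vertices of $G$.

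\begin{lemma}\label{lem:indep}
An inclusion-minimal anchor set $P$ with $|P|\ge d+2$ contains no bar. Consequently
\[
a(G)\le\max\{d+1,\alpha(G)\},\qquad \alpha(G)\le n-d .
\]
\end{lemma}
\begin{proof}
Suppose that $v,w\in P$ are adjacent. By minimality, $F=G\cup K_{P-v}$ is not globally rigid. So some $q$ not congruent to $p$ has the same bar lengths and agrees with $p$ on $P-v$. Since $P$ is an anchor set, $q_v\ne p_v$. A suitable coordinate of $q-p$ is then a vector $x\in\cK(F,p)$ that vanishes on $P-v$ but not at $v$. Define $F'$ and $x'$ in the same way for $w$.

As $vw$ is a bar, $F\cup F'$ contains $K_P$. Take an affine dependency $\mu$ on $d+2$ vertices of $P$ that include $v$ and $w$. Then $x^\top\mu\mu^\top x'=\mu_v\mu_wx_vx'_w\ne0$, contrary to Lemma~\ref{lem:orth}. The last inequality holds because a rigid graph has minimum degree at least $d$.
\end{proof}

\subsection{Splitting anchors into signed simplices}
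Two disjoint simplices of known shape may still have several relative positions. The next lemma shows that a suitable grouping of their vertices always prevents this.

\begin{lemma}\label{lem:split}
Every $P\subseteq V$ with $|P|=2(d+1)$ has a partition into two $(d+1)$-sets $t,\bar t$ with the following property. If $p$ is generic, and $q$ has the same bar lengths as $p$, the same shape on $t$ and the same shape on $\bar t$, then $q$ has the same shape as $p$ on $P$.
\end{lemma}
\begin{proof}
Put $m=d+1$. For each $m$-subset $t\subset P$, let $\bar t=P\setminus t$ and $F_t=G\cup K_t\cup K_{\bar t}$. Let $\Lambda_t$ be the space of affine functions $\lambda$ for which some $x\in\cK(F_t,p)$ satisfies
\begin{equation}\label{eq:Lambda}
x_i=0\ \ (i\in t),\qquad x_i=\lambda(p_i)\ \ (i\in\bar t).
\end{equation}
This space is defined by linear algebra over $\Q(p)$. So its dimension, and whether it contains the constant $1$, are the same for all generic $p$.

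\emph{Step 1: exchanging two vertices.} For $b\in t$ and $c\in\bar t$, define
\[
\rho(t,b,c)=\dim\{(\lambda(p_b),\lambda(p_c)):\lambda\in\Lambda_t\}.
\]
With $t^*=t-b+c$, we claim that
\begin{equation}\label{eq:swap}
\rho(t,b,c)+\rho(t^*,c,b)\le2 .
\end{equation}
Let $\mu$ and $\nu$ be affine dependencies on $t+c$ and $\bar t+b$, respectively, and put
\[
\Omega=\frac{\mu\mu^\top}{\mu_b\mu_c}-\frac{\nu\nu^\top}{\nu_b\nu_c}.
\]
Then $\Omega_{bc}=0$. Every other pair in $t+c$ lies in $t$ or in $t^*$, and every other pair in $\bar t+b$ lies in $\bar t$ or in $P\setminus t^*$. So $\Omega$ is a stress matrix of $F_t\cup F_{t^*}$.

Let $x$ and $x^*$ represent $\lambda\in\Lambda_t$ and $\lambda^*\in\Lambda_{t^*}$ as in \eqref{eq:Lambda}. Since $\nu$ annihilates affine functions,
\begin{align*}
\mu^\top x&=\mu_c\lambda(p_c), & \nu^\top x&=-\nu_b\lambda(p_b),\\
\mu^\top x^*&=\mu_b\lambda^*(p_b), & \nu^\top x^*&=-\nu_c\lambda^*(p_c).
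\end{align*}
Lemma~\ref{lem:orth} gives
\[
0=x^\top\Omega x^*=\lambda(p_c)\lambda^*(p_b)-\lambda(p_b)\lambda^*(p_c).
\]
The two subspaces of $\R^2$ in \eqref{eq:swap} are thus orthogonal for a nondegenerate bilinear form, which proves the claim.

\emph{Step 2: some $t$ has $\dim\Lambda_t\le1$.} The map $(t,b,c)\mapsto(t^*,c,b)$ is an involution. Summing \eqref{eq:swap} over all triples shows that some $t$ satisfies
\begin{equation}\label{eq:avg}
\sum_{b\in t,\,c\in\bar t}\rho(t,b,c)\le m^2 .
\end{equation}
Suppose that $\dim\Lambda_t\ge2$ for this $t$. Each $i\in P$ defines a functional $\ell_i(\lambda)=\lambda(p_i)$ on $\Lambda_t$, and $\rho(t,b,c)$ is the rank of $\{\ell_b,\ell_c\}$. Let $z$ be the number of $i\in P$ with $\ell_i=0$. Let $N$ be the number of pairs $(b,c)\in t\times\bar t$ for which $\ell_b,\ell_c$ are nonzero and proportional. The sum in \eqref{eq:avg} equals $m(2m-z)-N$.

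Take any $b\in t$ with $\ell_b\neq0$; one exists because $t$ spans $\R^d$ affinely. As $\dim\Lambda_t\ge2$, some nonzero $\lambda\in\Lambda_t$ vanishes at $p_b$. It also vanishes at the $z$ points above, and at every $p_c$ with $\ell_c$ proportional to $\ell_b$. A nonzero affine function vanishes at no more than $m-1$ points of a generic configuration. So $b$ belongs to at most $m-2-z$ of the pairs counted by $N$, and $N\le m(m-2-z)$. The sum in \eqref{eq:avg} is then at least $m^2+2m$, a contradiction.

\emph{Step 3: this partition works.} Let $q$ be as in the statement. After a direct isometry, $q=p$ on $t$ and $q_i=g(p_i)$ on $\bar t$, where $g$ is a direct isometry. The coordinates of $q-p$ lie in $\cK(F_t,p)$, so the coordinates of $y\mapsto g(y)-y$ lie in $\Lambda_t$. For a rotation $R\ne I$, the matrix $R-I$ has rank two. By Step 2, $g$ must therefore be a translation.

If the translation is nonzero, then $1\in\Lambda_t$ at every generic configuration. Put $w(y)=1+y_1$ and $W=\diag(w(p_i))$. The configuration $p'_i=p_i/w(p_i)$ is generic. The affine functions evaluated at $p'$ are $W^{-1}$ times those evaluated at $p$. So the stress matrices at $p'$ are the matrices $W\Omega W$, where $\Omega$ is a stress matrix at $p$, and $\cK(F_t,p)=W\cK(F_t,p')$. Thus $1\in\Lambda_t$ at $p'$ gives $w\in\Lambda_t$ at $p$. Now $\Lambda_t$ contains both $1$ and $w$, contrary to Step 2. Hence $g$ is the identity.
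\end{proof}

The second main result follows.

\begin{theorem}\label{thm:min}
Let $d\in\{2,3\}$, let $G$ be rigid in $\R^d$ with $n\ge d+1$ vertices, and let $p$ be generic. The least number of signed constraints, on arbitrary tuples, for which $((G,\emptyset,\cS),p)$ is globally unique equals
\begin{equation}\label{eq:min}
\left\lceil\frac{a(G)}{d+1}\right\rceil .
\end{equation}
It is attained by pairwise disjoint tuples that do not depend on the generic $p$. The number \eqref{eq:min} is at most $\lceil\alpha(G)/(d+1)\rceil$, and hence at most $\lceil(n-d)/(d+1)\rceil$. The last bound is attained for every $n$.
\end{theorem}
\begin{proof}
Suppose that $\cS$ gives global uniqueness. Then $\cS\neq\emptyset$, since the mirror image is excluded. Let $P$ be the union of its tuples. A configuration with the edge lengths of $p$ on $G\cup K_P$ agrees with $p$ on $P$ after an isometry, and it then satisfies all signed constraints. So it is congruent to $p$. Hence $P$ is an anchor set, and $a(G)\le(d+1)|\cS|$.

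Conversely, let $k$ be the number \eqref{eq:min}. By Lemma~\ref{lem:indep}, either $k=1$ or $k(d+1)\le a(G)+d\le n$. In both cases we can enlarge a smallest anchor set to an anchor set $P$ of size $k(d+1)$.

We claim that any set $P$ of this size splits into $k$ tuples whose shapes, together with the bar lengths, determine the shape on $P$. This is clear for $k=1$. For $k\ge2$, apply Lemma~\ref{lem:split} to any $2(d+1)$ vertices of $P$ to obtain $t$ and $\bar t$, and split $P\setminus t$ by induction. Suppose that $q$ has the correct bar lengths and the correct shape on all $k$ tuples. Then it has the correct shape on $P\setminus t$, which contains $\bar t$, and hence also on $t\cup\bar t$. The two isometries involved agree on the affinely spanning set $\bar t$, so they coincide. This proves the claim.

Place a signed constraint on each tuple, ordering its vertices arbitrarily. By Lemma~\ref{lem:simplex} and the claim, an equivalent $q$ has the same shape as $p$ on $P$. Since $P$ is an anchor set, $q$ is congruent to $p$, and the congruence is direct because it is so on $P$.

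The upper bounds follow from Lemma~\ref{lem:indep}. For sharpness, join $n-d$ pairwise nonadjacent vertices to all vertices of $K_d$. This graph is rigid. If one of the $n-d$ vertices lies in no signed tuple, reflecting it in the hyperplane through its neighbors gives a second shape.
\end{proof}

\subsection{Discussion on the signed Henneberg construction}
The extremal graph in the last proof is itself a graph of the signed Henneberg construction. Even there, $\lceil(n-d)/(d+1)\rceil$ signed constraints replace the $n-d$ used in \cite{KSAA}.

At the other extreme, consider the strip of simplices on $n\ge d+2$ vertices, in which $ij$ is a bar when $0<|i-j|\le d$. Adding the edge $\{1,n\}$ gives a graph obtained from $K_{d+2}$ by edge splits. So any $d+1$ vertices that include $1$ and $n$ form an anchor set, and a single signed constraint suffices for a generic target. In $\R^3$ this lowers the total number of constraints from $4n-9$ to $3n-5$.

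In the plane, $a(G)$, and hence \eqref{eq:min}, can be computed in polynomial time by \cite{KM}. The optimal tuples may join agents that are far apart in $G$, so they may require new sensing links. If only certain planar triples are available, Theorem~\ref{thm:plane} decides whether they are enough.

\section{Application to formation shape control}\label{sec:control}
Let $\cA=\emptyset$ and let $p^*$ be the target. The controller of \cite{KSAA} is $\dot p=-\nabla\phi(p)$, where, for a gain $k>0$,
\[
\phi(p)=\frac18\sum_{e\in E}\big(\norm{p_e}^2-\norm{p^*_e}^2\big)^2+\frac{k^2}{2}\sum_{t\in\cS}\big(s_t(p)-s_t(p^*)\big)^2 .
\]
Suppose that the constraints have rank $dn-d(d+1)/2$ at $p^*$. By \cite[Theorem VI.1]{KSAA}, each configuration with the target shape then has a neighborhood from which all trajectories converge exponentially to configurations with that shape. Closeness to the target shape cannot in general be read from the constraint errors. The next result says when it can.

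\begin{theorem}
Let $\cA=\emptyset$ and let $p^*$ be generic. Assume that $G$ is rigid, or that $d=2$ and $\cG$ is supported. Then $(\cG,p^*)$ is globally unique if and only if there is $c>0$ such that every trajectory with $\phi(p(0))<c$ converges exponentially to a configuration with the shape of $p^*$.
\end{theorem}
\begin{proof}
A second shape is an equilibrium with $\phi=0$, so the existence of $c$ implies global uniqueness.

Conversely, global uniqueness at a generic point implies the rank condition, by the constant rank theorem. It also implies that $H$ is connected, and by the hypothesis so is $G$. Suppose that there are initial configurations with $\phi\to0$ from which the stated convergence fails. After translations they are bounded, so a subsequence tends to some $q$ with the target bar lengths. Each arm is a bar or has its ends in a rigid subgraph, so it is nonzero at $q$ by Lemma~\ref{lem:generic}(b). By continuity, $q$ is equivalent to $p^*$, and so it has the target shape. This contradicts local convergence near $q$.
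\end{proof}

Theorem~\ref{thm:plane} therefore identifies the generic supported planar formations that have this guarantee. Theorem~\ref{thm:min} gives the least number of signed constraints that provides it on a rigid graph.

\section{Conclusions}\label{sec:con}
For generic supported frameworks in the plane, global uniqueness is equivalent to three conditions on the decomposition of the sensing graph, and the distance graph need not be rigid. For generic frameworks on rigid graphs in $\R^2$ and $\R^3$, with free choice of tuples, the least number of signed constraints is $\lceil a(G)/(d+1)\rceil$. These results do not cover nongeneric targets, frameworks with angles only, or flexible distance graphs in $\R^3$. The control result concerns small initial errors and does not assert convergence from arbitrary initial states.

\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:generic}]
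Since $p$ is generic, the transcendence degree of $\Q(f(p))$ over $\Q$ equals the rank of $df(p)$.

(a) Let $\mathcal I$ be the ideal of rational polynomials $\Pi$ with $\Pi(f(p))=0$. Each such $\Pi$ satisfies $\Pi\circ f\equiv0$. So its gradient at $f(p)=f(q)$ lies in the left kernels of both $df(p)$ and $df(q)$. By the Jacobian criterion at the generic point $f(p)$ of the variety of $\mathcal I$, these gradients span a space whose codimension is the transcendence degree. Hence they span the left kernel of $df(p)$.

(b) Put $r=dn-d(d+1)/2$. Move $q$ by an isometry to $\bar q$, with $\bar q_1=0$ and with $\bar q_{j+1}$ in the span of the first $j$ axes for $j<d$. This leaves $r$ free coordinates. They generate a field containing $f(q)$, which has transcendence degree $r$, so they are algebraically independent. Choose a direct isometry $g$ whose entries have transcendence degree $d(d+1)/2$ over $\Q(\bar q)$. Both $\bar q$ and $g$ are algebraic over $\Q(g\bar q)$. So this field has transcendence degree $dn$, and $g\bar q$ is generic.
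\end{proof}

The last lemma is Hendrickson's argument \cite{Hen}, stated for general invariant polynomials.

\begin{lemma}\label{lem:circle}
Let $d=2$ and let $p$ be generic. Let $f_1,\dots,f_m$ be polynomials over $\Q$ that are invariant under direct isometries and have rank $2n-3$ at $p$. Suppose that $f_1,\dots,f_{m-1}$ have rank $2n-4$ at $p$ and include the squared edge lengths of a connected graph on $V$. Then some $q$ with a different shape from $p$ satisfies $f_i(q)=f_i(p)$ for all $i$. Moreover, $q$ is joined to $p$ by a path on which $f_1,\dots,f_{m-1}$ are constant.
\end{lemma}
\begin{proof}
Choose $2n-4$ of the first $m-1$ functions with independent differentials at $p$. Their values at $p$ are algebraically independent, whereas their critical values lie in a proper algebraic set defined over $\Q$. So their level set through $p$ is a smooth $4$-manifold. Let $Y$ be its connected component containing $p$.

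Each remaining $f_i$ with $i<m$ is algebraic over the chosen functions. It therefore takes finitely many values on $Y$, and so it is constant there. In particular, the edge lengths of a connected graph are constant and positive on $Y$. Hence the direct isometries act freely and properly on $Y$ with compact quotient. This quotient is a compact connected $1$-manifold, that is, a circle. The function $f_m$ has nonzero derivative on the circle at the shape of $p$, so it takes the value $f_m(p)$ at a second point.
\end{proof}

\end{document}
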